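\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{On the momentum range of residual-based extended randomized Kaczmarz methods for matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study MDREK, the residual-based randomized extended Kaczmarz method with Nesterov momentum $\gamma$ for the inconsistent matrix equation $AX=B$. Its known convergence theorem requires $\gamma=O(\rho)$, where $\rho=\lambda_{\min}(A^TA)/\|A\|_F^2$. We prove that, for every matrix and every $0\le\gamma\le7/20$, the unmodified method converges in mean square with factor $1-c\rho$, where $c>0$ is an absolute constant. This passes the classical bound $1/3$ for inertial projection methods. We also prove an explicit rate for all $\gamma<2/(3+\sqrt{1+8\mu})$, where $\mu$ is the coherence of the rows. For large tall Gaussian matrices this range is asymptotically sharp, with threshold $1/2$. Finally, we construct a matrix on which the method diverges for some $\gamma<1/2$. Hence the largest range valid for all matrices ends strictly between $1/3$ and $1/2$.
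\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$ and $B\in\R^{m\times p}$ be given. This paper concerns the possibly inconsistent matrix equation
\begin{equation}\label{eq:main}
AX=B
\end{equation}
and the computation of $X_*=A^+B$, its least-squares solution of smallest Frobenius norm. The speed of row-action methods for \eqref{eq:main} is measured by
\[
\rho=\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2},
\]
where $\lambda_{\min}$ is the smallest nonzero eigenvalue. Strohmer and Vershynin~\cite{SV} obtained the mean-square convergence factor $1-\rho$ for the randomized Kaczmarz method on consistent systems. Zouzias and Freris~\cite{ZF} treated inconsistent systems by adding a column iteration, and Li et al.~\cite{LBXG} carried such methods over to matrix equations. Gao and Chen~\cite{GC} drew both the rows and the columns with probabilities proportional to squared residuals.

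Bao et al.~\cite{Bao} combined this sampling rule with Nesterov momentum $\gamma$ and called the result MDREK. Their main theorem states that, for each $\rho'\in(0,\rho)$, the method converges in mean square if
\begin{equation}\label{eq:old}
0\le\gamma<\tfrac12\big((1-\rho')^{-1/2}-1\big),
\end{equation}
with a convergence factor $q_0\ge(1-\rho')(1+2\gamma)^2$. When $\operatorname{rank}A\ge2$, condition \eqref{eq:old} forces $\gamma<\rho/2$. The experiments in~\cite{Bao}, by contrast, use $\gamma\ge0.25$. The same type of restriction, a momentum no larger than the progress of one step, appears in the mean-square analysis of heavy ball momentum by Loizou and Richt\'arik~\cite{LR} and in the recent residual-based method of Ji, Sun and Yin~\cite{JSY}.

Two other lines of work allow a constant momentum. Alvarez and Attouch~\cite{AA} obtained the bound $\gamma<1/3$ for the inertial proximal point method, and their argument has been extended to families of operators and to perturbed iterations~\cite{MFP,CP}. For projections taken in an arbitrary order, $1/3$ cannot be increased (Example~\ref{ex:cyclic}). For independent samples from a fixed distribution, stability and acceleration are understood in much more detail; see~\cite{LW,BCW,GD,WHL}. Those analyses use the fact that the mean update is a fixed linear map. In MDREK the distribution changes with the iterate and the mean update is nonlinear.

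We prove the following results for the unmodified MDREK method.
\begin{enumerate}
\item If the rows have coherence $\mu$, the method converges at an explicit linear rate for all $0\le\gamma<2/(3+\sqrt{1+8\mu})$ (Theorem~\ref{thm1}). This interval always contains $[0,1/3]$ and tends to $[0,1/2)$ as $\mu\to0$. On the range \eqref{eq:old}, the factor is smaller than $q_0$ (Corollary~\ref{cor1}).
\item For every matrix and all $0\le\gamma\le7/20$, it converges with factor $1-c\rho$, where $c$ is absolute (Theorem~\ref{thm2}). The proof uses an inequality that links the sampling distributions at two different iterates.
\item For tall incoherent matrices the threshold tends to $1/2$ (Theorem~\ref{thm3} and Example~\ref{ex:gauss}). For general matrices, divergence can occur below $1/2$ (Theorem~\ref{thm4}).
\end{enumerate}

We use the following notation. The Frobenius norm and inner product are written $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $A_{i,:}$, $A_{:,j}$ are the rows and columns of $A$. We put $B^\perp=B-AX_*$ and $\Theta=\|AX_*\|^2/\lambda_{\min}(A^TA)$. The space $\mathcal X$ consists of the $n\times p$ matrices whose columns lie in the range of $A^T$. Zero rows and columns are never selected, and we ignore them. The normalized rows and their coherence are
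\[
a_i=\frac{A_{i,:}^T}{\|A_{i,:}\|},\qquad \mu=\max\{|a_i^Ta_j|:\ a_i\ne\pm a_j\}<1 .
\]
If $A$ has rank one, all iterates after the first step equal $X_*$. We therefore assume $\operatorname{rank}A\ge2$, so that $\rho\le1/2$. No other rank condition is needed.

Section~\ref{sec2} recalls the method and proves the convergence theorems. Section~\ref{sec3} gives divergence results and examples, and Section~\ref{sec4} concludes.

\section{Convergence of the residual-based extended Kaczmarz method with momentum}\label{sec2}

Algorithm~\ref{alg} is the MDREK method of~\cite{Bao}; the case $\gamma=0$ is called DREK there. If all sampling weights vanish, we take any nonzero row or column. The resulting correction is zero.

\begin{algorithm}[ht]
\caption{MDREK method for $AX=B$ \cite{Bao}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $B$, $\gamma\in[0,1)$, $Y^{(0)}=X^{(0)}\in\mathcal X$, $Z^{(0)}=B$
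\For{$k=0,1,2,\dots$}
\State Draw $j_k=j$ with probability proportional to $\|A_{:,j}^TZ^{(k)}\|^2$
\State $Z^{(k+1)}=Z^{(k)}-A_{:,j_k}A_{:,j_k}^TZ^{(k)}/\|A_{:,j_k}\|^2$
\State Put $r=B-Z^{(k+1)}-AY^{(k)}$ and draw $i_k=i$ with probability proportional to $\|r_{i,:}\|^2$
\State $X^{(k+1)}=Y^{(k)}+A_{i_k,:}^Tr_{i_k,:}/\|A_{i_k,:}\|^2$
\State $Y^{(k+1)}=X^{(k+1)}+\gamma(X^{(k+1)}-X^{(k)})$
\EndFor
\end{algorithmic}
\end{algorithm}

With $X^{(-1)}=X^{(0)}$, define the following elements of $\mathcal X$:
\[
x_k=X^{(k)}-X_*,\quad v_k=x_k-x_{k-1},\quad y_k=x_k+\gamma v_k,\quad e_k=A^+(B^\perp-Z^{(k+1)}).
\]
The columns of $B^\perp-Z^{(k+1)}$ lie in the range of $A$, so $r=-A(y_k-e_k)$. The row iteration becomes
\begin{equation}\label{eq:rec}
g_k=a_{i_k}a_{i_k}^T(y_k-e_k),\qquad x_{k+1}=y_k-g_k,\qquad v_{k+1}=\gamma v_k-g_k .
\end{equation}
For $0\ne Y\in\mathcal X$ let
\[
p_i(Y)=\frac{\|A_{i,:}Y\|^2}{\|AY\|^2},\qquad F(Y)=\sum_ip_i(Y)\,a_ia_i^TY,\qquad D(Y)=\sum_ip_i(Y)\,\|a_i^TY\|^2,
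\]
and let $F(0)=0$, $D(0)=0$. Write $E_k$ for the expectation conditional on $i_0,\dots,i_{k-1}$ and on \emph{all} column indices. The column iteration does not depend on the row indices. Hence
\begin{equation}\label{eq:cond}
E_kg_k=F(y_k-e_k),\qquad E_k\|g_k\|^2=D(y_k-e_k).
\end{equation}

We need five lemmas. The first collects estimates already used in~\cite{Bao}.

\begin{lemma}\label{lem1}
For $Y\in\mathcal X$ we have $\ip{F(Y)}{Y}=D(Y)$, $\|F(Y)\|^2\le D(Y)$ and $D(Y)\ge\rho\|Y\|^2$. Moreover,
\[
\varepsilon_k:=E\|e_k\|^2\le(1-\rho)^{k+1}\Theta .
\]
\end{lemma}
\begin{proof}
The first claim is immediate, and the second is Jensen's inequality. By the Cauchy--Schwarz inequality,
\[
\|AY\|^4\le\|A\|^2\sum_i\frac{\|A_{i,:}Y\|^4}{\|A_{i,:}\|^2}=\|A\|^2\|AY\|^2D(Y).
\]
Thus $D(Y)\ge\|AY\|^2/\|A\|^2\ge\rho\|Y\|^2$. A column step acts on $Z^{(k)}-B^\perp$ as an orthogonal projection, sampled by the same rule for the matrix $A^T$. The bound just proved therefore gives $E\|Z^{(k+1)}-B^\perp\|^2\le(1-\rho)E\|Z^{(k)}-B^\perp\|^2$. Since $Z^{(0)}-B^\perp=AX_*$, the last claim follows.
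\end{proof}

The next change of variable is standard in the analysis of momentum; see, for example, \cite{GFJ}.

\begin{lemma}\label{lem2}
Let $w_k=x_k-\gamma x_{k-1}=(1-\gamma)y_k+\gamma^2v_k$. Then $w_{k+1}=w_k-g_k$ and
\begin{equation}\label{eq:energy}
\|w_{k+1}\|^2=\|w_k\|^2-(1-2\gamma)\|g_k\|^2-2\gamma^2\ip{g_k}{v_k}-2(1-\gamma)\ip{g_k}{e_k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $w_{k+1}=y_k-\gamma x_k-g_k=w_k-g_k$. Expand the square and use $\ip{g_k}{y_k}=\|g_k\|^2+\ip{g_k}{e_k}$.
\end{proof}

The difficulty is the term $\ip{g_k}{v_k}$. A row may be selected repeatedly, so coherence does not bound this term directly. The following lemma shows that repetitions do no harm.

\begin{lemma}\label{lem3}
For every sequence of row indices,
\[
\|w_{k+1}\|^2\le\|w_k\|^2-(1-2\gamma)\|g_k\|^2+2\|g_k\|\Big(\mu\sum_{j=1}^k\gamma^{j+1}\|g_{k-j}\|+\sum_{j=0}^k\gamma^j\|e_{k-j}\|\Big).
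\]
\end{lemma}
\begin{proof}
If $a_{i_l}\ne\pm a_{i_k}$, then $|\ip{g_k}{g_l}|\le\mu\|g_k\|\|g_l\|$. If this is the case for all $l<k$, the claim follows from \eqref{eq:energy} and $v_k=-\sum_{j=1}^k\gamma^{j-1}g_{k-j}$.

Otherwise, let $l=k-h$ be the last index before $k$ with $a_{i_l}=\pm a_{i_k}$. Put $\sigma_j=1+\gamma+\dots+\gamma^j$. Iterating \eqref{eq:rec} from time $l+1$ gives
\[
v_k=\gamma^{h-1}v_{l+1}-\sum_{j=1}^{h-1}\gamma^{j-1}g_{k-j},\qquad
y_k-x_{l+1}=\gamma\sigma_{h-1}v_{l+1}-\sum_{j=1}^{h-1}\sigma_jg_{k-j}.
\]
Eliminating $v_{l+1}$, we obtain
\[
\gamma v_k=\frac{\gamma^{h-1}}{\sigma_{h-1}}(y_k-x_{l+1})-\sum_{j=1}^{h-1}\Big(\gamma^j-\gamma^{h-1}\frac{\sigma_j}{\sigma_{h-1}}\Big)g_{k-j}.
\]
The $j$th coefficient in the sum lies in $[0,\gamma^j]$. Step $l$ ensures $a_{i_k}^Tx_{l+1}=a_{i_k}^Te_l$, so
\[
\ip{g_k}{y_k-x_{l+1}}=\|g_k\|^2+\ip{g_k}{e_k-e_l}\ge-\|g_k\|(\|e_k\|+\|e_l\|).
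\]
Consequently,
\[
-\gamma^2\ip{g_k}{v_k}\le\|g_k\|\Big(\gamma^h\|e_k\|+\gamma^h\|e_{k-h}\|+\mu\sum_{j=1}^{h-1}\gamma^{j+1}\|g_{k-j}\|\Big).
\]
Insert this into \eqref{eq:energy} and use $1-\gamma+\gamma^h\le1$.
\end{proof}

For nearly parallel rows we use the sampling rule itself. The next lemma restricts how long the corrections can keep pushing in one direction. The quartic estimate in its proof is related to Reznick's inequalities for products of power sums~\cite{Rez}.

\begin{lemma}[Two-point inequality]\label{lem4}
Let $Y,Y'\in\mathcal X$ and $d=Y'-Y$. Then
\[
\tfrac{25}4D(Y)+5\ip{F(Y)}{d}+4D(Y')+4\ip{F(Y')}{d}+\|d\|^2\ge0 .
\]
\end{lemma}
\begin{proof}
Let $P$ be the sum of the first two terms and $P'$ the sum of the next two. Since $\|F\|^2\le D$, both are at least $-\|d\|^2$. It suffices to show that one of them is nonnegative. This is clear if $Y=0$ or $Y'=0$, so assume that neither is zero. By Lemma~\ref{lem1},
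\[
P=\tfrac54\big(D(Y)+4\ip{F(Y)}{Y'}\big),\qquad P'=4\big(2D(Y')-\ip{F(Y')}{Y}\big).
\]
Put $\alpha_i=\|a_i^TY\|^2$, $\beta_i=\|a_i^TY'\|^2$ and $\chi_i=\ip{a_i^TY}{a_i^TY'}$, so that $\chi_i^2\le\alpha_i\beta_i$. Then
\begin{align*}
\tfrac45\|AY\|^2P+4\|AY'\|^2P'
&=\sum_i\|A_{i,:}\|^2\big(\alpha_i^2+4\alpha_i\chi_i+32\beta_i^2-16\beta_i\chi_i\big)\\
&=\sum_i\|A_{i,:}\|^2\big((\alpha_i-4\beta_i+2\chi_i)^2+16\beta_i^2+8\alpha_i\beta_i-4\chi_i^2\big)\ge0 .
\end{align*}
Hence $\max(P,P')\ge0$.
\end{proof}

Applied two steps apart, Lemma~\ref{lem4} bounds the velocities by their increments. Write
\[
\delta_k=v_{k+1}-v_k,\quad \zeta_k=\delta_k-E_k\delta_k,\quad N_k=E\|v_k\|^2,\quad T_k=E\|\delta_k\|^2,\quad \Sigma_k=E\|\zeta_k\|^2 .
\]
In the rest of this section, $C$ denotes absolute constants.

\begin{lemma}\label{lem5}
Let $0.3\le\gamma\le0.35$, and put $\Gamma_k=(7\gamma-\gamma^2)E\ip{\delta_k}{\delta_{k+1}}-12.7\,\Sigma_k$ and
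\[
c_0=-\tfrac54\gamma-\tfrac74\gamma^2,\qquad c_1=\tfrac54+\tfrac74\gamma,\qquad c_2=\tfrac52-2\gamma-\tfrac{17}2\gamma^2,\qquad c_3=4\gamma .
\]
There are $t_0,t_1,t_2\ge0$, depending only on $\gamma$, with $t_0+t_1+t_2\le22$, such that for all $k\ge0$,
\begin{equation}\label{eq:window}
\sum_{j=0}^3(c_j-0.005)N_{k+j}\le\sum_{j=0}^2t_jT_{k+j}+\Gamma_{k+1}-\Gamma_k+C(\varepsilon_k+\varepsilon_{k+2}).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem4} to $Y=y_k-e_k$ and $Y'=y_{k+2}-e_{k+2}$. Then $d=d_k+e_k-e_{k+2}$, where
\[
d_k=-\gamma v_k+v_{k+1}+(1+\gamma)v_{k+2}=2v_k+(2+\gamma)\delta_k+(1+\gamma)\delta_{k+1}.
\]
By \eqref{eq:rec} and \eqref{eq:cond}, $F(Y)=g_k+\zeta_k$. Also, $d$ is determined before $i_{k+2}$ is drawn. Taking expectations gives
\begin{equation}\label{eq:w1}
E\Big(\tfrac{25}4\|g_k\|^2+5\ip{g_k}{d}+4\|g_{k+2}\|^2+4\ip{g_{k+2}}{d}+\|d\|^2\Big)+5E\ip{\zeta_k}{d}\ge0 .
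\end{equation}

We first bound the last term. We have $E_k\zeta_k=0$ and $E\|E_{k+1}\delta_{k+1}\|^2=T_{k+1}-\Sigma_{k+1}$. Therefore
\begin{align}
5E\ip{\zeta_k}{d}&=5(2+\gamma)\Sigma_k+5(1+\gamma)E\ip{\zeta_k}{E_{k+1}\delta_{k+1}}\notag\\
&\le11.75\,\Sigma_k+6.75\sqrt{\Sigma_k(T_{k+1}-\Sigma_{k+1})}
\le12.7\,(\Sigma_k+T_{k+1}-\Sigma_{k+1}),\label{eq:w2}
\end{align}
where the last step uses $6.75^2\le4\cdot0.95\cdot12.7$.

Next, replace $d$ by $d_k$ in the first expectation of \eqref{eq:w1}. By Young's inequality, this changes it by at most $0.005\sum_{j=0}^3N_{k+j}+C(\varepsilon_k+\varepsilon_{k+2})$. Since $g_k=\gamma v_k-v_{k+1}$, the new integrand equals
\begin{align*}
&\big\|\tfrac32\gamma v_k-\tfrac32v_{k+1}+(1+\gamma)v_{k+2}\big\|^2+\big\|-\gamma v_k+v_{k+1}+(1+3\gamma)v_{k+2}-2v_{k+3}\big\|^2-\|d_k\|^2\\
&\quad=-\sum_{j=0}^3c_j\|v_{k+j}\|^2+\big(\tfrac12\gamma^2-\tfrac54\gamma\big)\|\delta_k\|^2+\big(\tfrac72-4\gamma+\tfrac12\gamma^2\big)\|\delta_{k+1}\|^2+(4+4\gamma)\|\delta_{k+2}\|^2\\
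&\qquad+(7\gamma-\gamma^2)\big(\ip{\delta_{k+1}}{\delta_{k+2}}-\ip{\delta_k}{\delta_{k+1}}\big)
+(4-11\gamma+\gamma^2)\ip{\delta_{k+1}}{\delta_{k+2}}-4\gamma\ip{\delta_k}{\delta_{k+2}}.
\end{align*}
Here each square was expanded by the identity
\[
\Big\|\sum_ib_iv_i\Big\|^2=\Big(\sum_ib_i\Big)\sum_ib_i\|v_i\|^2-\sum_{i<j}b_ib_j\|v_i-v_j\|^2 .
\]
On our range, $4-11\gamma+\gamma^2>0$. Bound the last two inner products by $|\ip{U}{V}|\le\frac12(\|U\|^2+\|V\|^2)$. The three terms $\|\delta_{k+j}\|^2$ then have nonnegative coefficients, with sum $\frac{23}2-\frac{33}4\gamma+2\gamma^2\le9.205$. Together with \eqref{eq:w2}, this proves \eqref{eq:window}, because $9.205+12.7<22$.
\end{proof}

We can now state the first convergence theorem. For $\gamma<s\le1$ define
\[
L(s)=\frac{1-\gamma}{\sqrt\rho}+\frac{\gamma^2}{s-\gamma},\qquad
\Delta(s)=1-2\gamma-\frac{2\mu\gamma^2}{s-\gamma}-(1-s^2)L(s)^2 .
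\]
The function $\Delta$ is strictly increasing.

\begin{theorem}\label{thm1}
Suppose that
\[
0\le\gamma<\frac{2}{3+\sqrt{1+8\mu}},\qquad\text{so that}\qquad \kappa:=1-2\gamma-\frac{2\mu\gamma^2}{1-\gamma}>0 .
\]
Let $s\in(\gamma,1)$ satisfy $\Delta(s)>0$, and put $q=s^2$. Then $q>1-\rho$, and the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
E\|X^{(k)}-X_*\|^2\le\frac{q^k}{(1-\gamma/s)^2}\Big((1-\gamma)^2\|X^{(0)}-X_*\|^2+\frac{18\,\Theta}{\Delta(s)(q-1+\rho)}\Big).
\end{equation}
The value $q=1-\kappa\rho/2$ is always admissible, and it gives
\begin{equation}\label{eq:explicit}
E\|X^{(k)}-X_*\|^2\le4\Big(1-\frac{\kappa\rho}2\Big)^k\Big(\|X^{(0)}-X_*\|^2+\frac{108\,\Theta}{\kappa\rho}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $L=L(s)$ and $\Delta=\Delta(s)$. From $\Delta>0$ we get $(1-q)L^2<1-2\gamma\le(1-\gamma)^2$. Hence $1-q<\rho\le1/2$.

Fix $K\ge1$. For a random sequence $u=(u_k)$ put
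\[
[u]=\Big(\sum_{k=0}^{K-1}q^{-k}E\|u_k\|^2\Big)^{1/2}.
\]
This is a seminorm. Delaying a sequence by $j$ steps, with zeros in front, multiplies it by at most $s^{-j}$. Thus $[v]\le[g]/(s-\gamma)$. Lemma~\ref{lem1} and \eqref{eq:cond} give $[y-e]\le[g]/\sqrt\rho$. Since $w_k=(1-\gamma)y_k+\gamma^2v_k$,
\begin{equation}\label{eq:wbound}
[w]\le L[g]+[e].
\end{equation}
Let $W_k=E\|w_k\|^2$. We have
\[
\sum_{k=0}^{K-1}q^{-k}(W_{k+1}-W_k)=q^{1-K}W_K-qW_0-(1-q)[w]^2 .
\]
Lemma~\ref{lem3} and the Cauchy--Schwarz inequality therefore yield
\[
q^{1-K}W_K+\Big(1-2\gamma-\frac{2\mu\gamma^2}{s-\gamma}\Big)[g]^2\le qW_0+(1-q)[w]^2+\frac{2s}{s-\gamma}[g][e].
\]
Inserting \eqref{eq:wbound}, we find
\[
q^{1-K}W_K+\Delta[g]^2\le qW_0+2M_0[g][e]+\tfrac12[e]^2,\qquad M_0=\frac{s}{s-\gamma}+(1-q)L .
\]
Since $\gamma<1/2$, $s>1/\sqrt2$ and $(1-q)L\le\sqrt{1-q}$, we have $M_0\le2+\sqrt2+1/\sqrt2<\sqrt{17}$. Also $\Delta\le1$. Maximizing over $[g]$ gives $q^{1-K}W_K\le qW_0+18[e]^2/\Delta$. By Lemma~\ref{lem1}, $[e]^2\le q\Theta/(q-1+\rho)$. Hence $W_K\le q^KH_0$, where $H_0$ is the expression in large parentheses in \eqref{eq:rate}.

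Now $x_k=\gamma x_{k-1}+w_k$ and $w_0=(1-\gamma)x_0$. Induction with Minkowski's inequality gives $(E\|x_k\|^2)^{1/2}\le s^k\sqrt{H_0}/(1-\gamma/s)$, which is \eqref{eq:rate}.

Finally, let $q=1-\kappa\rho/2$. Then $1-s\le\kappa/4\le(1-2\gamma)/4$, so $s-\gamma\ge1/2$ and $\sqrt\rho\,L\le1-\gamma+2\gamma^2\le1$. Moreover,
\[
\frac{2\mu\gamma^2}{1-\gamma}\le\min\Big\{\frac{2\gamma^2}{1-\gamma},\,1-2\gamma\Big\}\le\frac13 .
\]
It follows that
\[
\Delta=\kappa-\frac{2\mu\gamma^2}{1-\gamma}\cdot\frac{1-s}{s-\gamma}-\frac{\kappa\rho L^2}{2}\ge\kappa-\frac\kappa6-\frac\kappa2=\frac\kappa3 .
\]
Since $q-1+\rho\ge\rho/2$ and $1-\gamma/s\ge1/2$, the bound \eqref{eq:explicit} follows from \eqref{eq:rate}.
\end{proof}

For fixed $\gamma$ and $\mu$, the infimum of the admissible factors is $1-(1+o(1))\kappa\rho/(1-\gamma)^2$ as $\rho\to0$. Thus small momentum changes the bound by $O(\gamma^2\rho)$, whereas it changes $q_0$ by about $4\gamma$.

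\begin{corollary}\label{cor1}
If $\gamma$ satisfies \eqref{eq:old}, then \eqref{eq:rate} holds for every $q$ with $(1-\rho)(1+2\gamma)^2<q<1$. In particular, it holds for some $q<q_0$.
\end{corollary}
\begin{proof}
Here $\gamma<1/4$, so Theorem~\ref{thm1} applies. Let $s_0=\sqrt{1-\rho}\,(1+2\gamma)<1$. From $\rho\le1/2$ we get $s_0-\gamma\ge1/\sqrt2\ge\sqrt\rho$, and hence $L(s_0)\le1/\sqrt\rho$. Also $1-s_0^2\le\rho(1-4\gamma-4\gamma^2)$. Therefore
\[
\Delta(s_0)\ge1-2\gamma-2\sqrt2\,\gamma^2-(1-4\gamma-4\gamma^2)\ge0,
\]
and $\Delta(s)>0$ for all $s>s_0$.
\end{proof}

As $\mu\to1$, the endpoint in Theorem~\ref{thm1} tends to $1/3$. The second theorem passes this value uniformly in $A$.

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ such that, for all $A$, $B$, $X^{(0)}\in\mathcal X$ and $0\le\gamma\le7/20$, the iterates of Algorithm~\ref{alg} satisfy
\[
E\|X^{(k)}-X_*\|^2\le C(1-c\rho)^k\Big(\|X^{(0)}-X_*\|^2+\frac{\Theta}{\rho}\Big),\qquad k\ge0 .
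\]
\end{theorem}
\begin{proof}
If $\gamma\le0.3$, then $\kappa\ge(1-3\gamma)/(1-\gamma)\ge1/7$, and \eqref{eq:explicit} applies. Assume $0.3\le\gamma\le0.35$. We use the energy of Alvarez and Attouch~\cite{AA}, written as
\[
\mathcal E_k=\frac{E\|w_k\|^2+\gamma(1-2\gamma)N_k}{1-\gamma}.
\]
It satisfies $\mathcal E_k\ge0.16N_k$, and it is comparable to $E\|x_k\|^2+N_k$ with absolute constants. Substituting $g_k=\gamma v_k-v_{k+1}$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:AA}
\mathcal E_{k+1}-\mathcal E_k=(3\gamma-1)N_{k+1}-\gamma T_k-2E\ip{g_k}{e_k}.
\end{equation}
Put $U_k=\mathcal E_k+(1-\rho)^k\Theta/\rho$ and fix $J\ge0$. By Lemma~\ref{lem1}, $\sum_{k\ge J}\varepsilon_k\le U_J$. Since $\|g_k\|\le\|y_k\|+\|e_k\|$, we have $\mathcal E_{k+1}\le C(\mathcal E_k+\varepsilon_k)$, and so
\begin{equation}\label{eq:start}
\mathcal E_k\le CU_J\qquad(J\le k\le J+5).
\end{equation}

Let $K\ge J+6$, $S=\sum_{k=J}^KN_k$ and $N^*=\max_{J\le k\le K}N_k$. The coefficients in Lemma~\ref{lem5} satisfy
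\[
c_0<0,\qquad c_2>0,\qquad c_3\ge1.2,\qquad \sum_{j=0}^3c_j=\tfrac{15}4+\tfrac52\gamma-\tfrac{41}4\gamma^2\ge3.36 .
\]
Consider the sum $\sum_{k=J}^{K-3}\sum_jc_jN_{k+j}$. In it, each $N_l$ with $J+3\le l\le K-2$ has coefficient at least $3.36$, and $N_{K-1}$, $N_K$ have coefficients at least $1.2$. By \eqref{eq:start}, the sum is at least $3.36S-4.32N^*-CU_J$. Furthermore, $-\Gamma_J\le CU_J$ and
\[
\Gamma_{K-2}\le\tfrac14(7\gamma-\gamma^2)E\|v_K-v_{K-2}\|^2\le2.33N^* .
\]
Summing \eqref{eq:window} over $J\le k\le K-3$ thus gives $3.34S\le22\sum_{k=J}^{K-1}T_k+6.65N^*+CU_J$, whence
\begin{equation}\label{eq:poincare}
S\le6.6\sum_{k=J}^{K-1}T_k+2N^*+CU_J .
\end{equation}

Now sum \eqref{eq:AA} over $J\le k<K$. By Young's inequality, the terms containing $e_k$ contribute at most $0.001S+CU_J$. Using \eqref{eq:poincare} to bound $\sum T_k$ from below, we obtain
\[
\mathcal E_K+\Big(\frac{\gamma}{6.6}-(3\gamma-1)-0.001\Big)S\le\frac{2\gamma}{6.6}N^*+CU_J .
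\]
For $\gamma\le0.35$, the coefficient of $S$ exceeds $0.002$ and $2\gamma/6.6<0.7\cdot0.16$. Hence
\[
\mathcal E_K+0.002\sum_{k=J}^KN_k\le0.7\max_{J\le k\le K}\mathcal E_k+CU_J .
\]
Taking the maximum over $K$ in any finite range and using \eqref{eq:start}, we conclude that $\sup_{k\ge J}\mathcal E_k\le CU_J$. It follows that $\sum_{k\ge J}N_k\le CU_J$ as well.

By Lemma~\ref{lem1}, $E\|y_k-e_k\|^2\le\rho^{-1}E\|g_k\|^2$. Therefore $\mathcal E_k\le C\rho^{-1}(N_k+N_{k+1})+C\varepsilon_k$. We have proved that, for an absolute constant $C_0\ge1$ and every $J$,
\[
\sup_{k\ge J}U_k\le C_0U_J,\qquad \sum_{k\ge J}U_k\le\frac{C_0}{\rho}U_J .
\]
Exponential decay now follows by Datko's argument~\cite{Datko}. For $h=\lceil2C_0^2/\rho\rceil$,
\[
hU_{J+h}\le C_0\sum_{k=J+1}^{J+h}U_k\le\frac{C_0^2}{\rho}U_J,
\]
so $U_{J+h}\le U_J/2$. Thus $U_k\le C_02^{-\lfloor k/h\rfloor}U_0$. Since $E\|x_k\|^2\le CU_k$ and $U_0\le\|x_0\|^2+\Theta/\rho$, the theorem follows.
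\end{proof}

In both theorems the mean-square errors are summable, so $X^{(k)}\to X_*$ almost surely as well.

\section{Divergence results and examples}\label{sec3}

This section shows how far the ranges of Section~\ref{sec2} can be extended. All examples are analytic. We say that the method \emph{diverges} if
\[
\limsup_{k\to\infty}\big(E\|X^{(k)}-X_*\|^2\big)^{1/k}>1 .
\]

\begin{example}\label{ex:cyclic}
Cyclic order. Let $m\ge4$, $\theta=\pi/m$ and $\gamma=1/(1+2\cos\theta)$. Put $x_k=(\cos k\theta,\sin k\theta)^T$ for $k\ge-1$. Then
\[
\ip{y_k}{x_{k+1}}=(1+\gamma)\cos\theta-\gamma\cos2\theta=1,
\]
so $x_{k+1}$ is the projection of $y_k$ onto the line $\R x_{k+1}$. Hence the recursion \eqref{eq:rec}, with $e_k=0$ and $m$ rows taken cyclically, has a nonzero periodic orbit. These values of $\gamma$ decrease to $1/3$, and $m=9$ gives $\gamma=0.347\ldots<7/20$. For $\gamma\ge0.3$, the proof that $U_k$ decays in Theorem~\ref{thm2} does not use $v_0=0$. Residual-based sampling therefore converges from the same pair $x_{-1},x_0$ when $m\ge9$.
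\end{example}

\begin{theorem}\label{thm3}
Suppose that no two rows of $A$ are parallel. Let $\ell=\max_i(AA^+)_{ii}$ and $\nu=\mu+\sqrt\ell$. If $1/2<\gamma<1$ and
\[
\kappa':=2\gamma-1-\frac{2\nu\gamma^2}{1-\gamma}>0,
\]
then there is $C=C(A,\gamma)$ such that Algorithm~\ref{alg} diverges whenever $\|X^{(0)}-X_*\|^2>C\sum_{k\ge0}\varepsilon_k$. In particular, for every $B$ it diverges whenever $\|X^{(0)}-X_*\|^2>C\Theta/\rho$.
\end{theorem}
\begin{proof}
Since $A_{i,:}Y=(AA^+)_{i,:}AY$ and $AA^+$ is an orthogonal projector, $p_i(Y)\le\ell$. Let $l<k$. Splitting according to whether $i_k=i_l$, and using the Cauchy--Schwarz inequality, we get
\[
E_k|\ip{g_k}{g_l}|\le(\mu+\sqrt\ell)\,\|g_l\|\,(E_k\|g_k\|^2)^{1/2}.
\]
Use the notation of the proof of Theorem~\ref{thm1} with $s=1$. Summing \eqref{eq:energy}, with $v_k=-\sum_{j=1}^k\gamma^{j-1}g_{k-j}$, gives
\[
W_K\ge W_0+\kappa'[g]^2-[g][e].
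\]
Inequality \eqref{eq:wbound} is still valid. So there are $c',C'>0$, depending only on $A$ and $\gamma$, such that
\[
W_K\ge b+c'\sum_{k<K}W_k,\qquad b=(1-\gamma)^2\|x_0\|^2-C'\sum_{k\ge0}\varepsilon_k .
\]
If $b>0$, then $W_K\ge b(1+c')^K$ by induction. Since $w_K=x_K-\gamma x_{K-1}$, the method diverges.
\end{proof}

\begin{example}\label{ex:gauss}
Random matrix. Let $A$ have independent standard normal entries, with $n\to\infty$, $m/n\to\infty$ and $\log m=o(n)$. The standard concentration bounds (see~\cite{DS}) are $\Pr(|a_i^Ta_j|>t)\le2e^{-nt^2/2}$ for $i\ne j$, and
\[
\Pr(\|A_{i,:}\|>2\sqrt n)\le e^{-n/2},\qquad \Pr\big(\sigma_{\min}(A)<\sqrt m-2\sqrt n\big)\le e^{-n/2}.
\]
Hence, with probability tending to one,
\[
\mu\le\sqrt{\frac{6\log m}{n}}\to0,\qquad \ell\le\frac{4n}{(\sqrt m-2\sqrt n)^2}\to0 .
\]
For each fixed $\gamma<1/2$, Theorem~\ref{thm1} then gives convergence for all $B$ and $X^{(0)}$. For each fixed $\gamma\in(1/2,1)$, Theorem~\ref{thm3} gives divergence for every $B$ and all sufficiently distant $X^{(0)}$. Thus the asymptotic threshold is exactly $1/2$.
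\end{example}

One might expect $1/2$ to be the threshold for all matrices, because no divergence occurs below it when rows are drawn from a fixed distribution. Indeed, if $e_k=0$, then $E_kg_k=Hy_k$ for a fixed positive semidefinite $H$, and
\[
2\ip{Hy_k}{v_k}\ge\ip{Hx_k}{x_k}-\ip{Hx_{k-1}}{x_{k-1}} .
\]
By \eqref{eq:energy}, $E\|w_k\|^2+\gamma^2E\ip{Hx_{k-1}}{x_{k-1}}$ is then nonincreasing for $\gamma\le1/2$. Residual-based sampling behaves differently.

\begin{theorem}\label{thm4}
There is $\gamma_1<1/2$ with the following property. For every $\gamma\in[\gamma_1,1)$ there is an inconsistent equation \eqref{eq:main}, with $p=1$ and $A$ of full column rank, on which Algorithm~\ref{alg} diverges from $X^{(0)}=0$.
\end{theorem}
\begin{proof}
Suppose that $m>n$ and that $A$ has nonzero orthogonal columns. Take $B=A_{:,1}+B^\perp$ with $B^\perp\ne0$ and $A^TB^\perp=0$. Then $X_*$ is the first coordinate vector, and the first column step gives $Z^{(1)}=B^\perp$. So $e_k=0$ for all $k$, and $x_0=-X_*$. We use this right-hand side throughout.

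For $\gamma>1/2$, take a matrix with $\kappa'>0$ from Example~\ref{ex:gauss}. Multiplying it on the right by an orthogonal matrix makes its columns orthogonal and changes neither $\mu$ nor $\ell$. Theorem~\ref{thm3} applies.

It remains to treat an interval $[\gamma_1,1/2]$. We first construct a divergent planar process that often skips its projection. We then realize the skipped steps by additional rows.

\medskip\noindent\emph{Step 1: a planar process.}
Use the state $z=(u,v)\in\R^2\times\R^2$, where $u=w/(1-\gamma)$ and $y=u-\gamma^2v/(1-\gamma)$. A correction $g$ maps $z$ to $(u-g/(1-\gamma),\gamma v-g)$. Call this image $S_az$ when $g=aa^Ty$, and $Sz$ when $g=0$.

Let $\omega$ be a finite positive measure on the unit circle $\mathbb S$, and put $\Omega_\omega(y)=\int(a^Ty)^2\,d\omega(a)$. Let $\Omega$ be a positive definite quadratic form. Take $\tau>0$ so small that $\Omega/\tau-\Omega_\omega$ is positive definite. The process applies $S_a$ with probability $\tau(a^Ty)^2d\omega(a)/\Omega(y)$, and applies $S$ otherwise. After one step, the mean of a function $f$ is $f(Sz)+\tau\mathcal Lf(z)$, where
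\[
\mathcal Lf(z)=\int\frac{(a^Ty)^2}{\Omega(y)}\big(f(S_az)-f(Sz)\big)\,d\omega(a).
\]
The integrand is taken to be zero at $y=0$. Let $\mathcal H$ be the space of continuous functions on $\R^4$ that are positively homogeneous of degree two. For $f\in\mathcal H$ the integrand is jointly continuous in $(a,z,\gamma)$, and $\mathcal Lf\in\mathcal H$.

Steps 2--4 produce a finitely supported $\omega$, a diagonal $\Omega$, numbers $\tau,c>0$ and $\gamma_1<1/2$, and a function $V\in\mathcal H$ that is Lipschitz on the unit sphere, such that
\begin{equation}\label{eq:drift}
V(u,0)>0\quad(u\ne0),\qquad V(Sz)+\tau\mathcal LV(z)\ge V(z)+2c\|z\|^2\quad(\gamma_1\le\gamma\le\tfrac12).
\end{equation}
We build $V$ by the perturbed test function method~\cite{Kushner}, starting at $\gamma=1/2$.

\medskip\noindent\emph{Step 2: the mean gain at $\gamma=1/2$.}
Let $f_0(z)=\|u\|^2$ and $G(y)=\Omega(y)^{-1}\int(a^Ty)^3a\,d\omega(a)$, with $G(0)=0$. By \eqref{eq:energy}, $\mathcal Lf_0(z)=-2\ip{G(y)}{v}$. Define $\Psi\in\mathcal H$ by
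\[
\Psi(z)=\sum_{j\ge0}\mathcal Lf_0(S^jz)=-4\sum_{j\ge1}2^{-j}\ip{G(u-2^{-j}v)}{v}.
\]
Then $\Psi(Sz)-\Psi(z)=-\mathcal Lf_0(z)$. Put $\beta_j=1-2^{-j}$ and $t=a^Tu$. Since $S_a(u,0)=(u-2ta,-ta)$,
\[
K(u):=\Omega(u)\,\mathcal L\Psi(u,0)=4\sum_{j\ge1}2^{-j}\int t^3\ip{G(u-(1+\beta_j)ta)}{a}\,d\omega(a).
\]
This function is homogeneous of degree four, and $\int_0^\infty r^5e^{-br^2}dr=b^{-3}$. Hence $\int_{\mathbb S}K=\int_{\R^2}K(u)e^{-\|u\|^2}du$, where integrals over $\mathbb S$ without $d\omega$ refer to arc length. For fixed $j$ and $a$, substitute $y=u-(1+\beta_j)ta$. Then
\[
a^Ty=-\beta_jt,\qquad du=\beta_j^{-1}dy,\qquad \|u\|^2=\|y\|^2+(\beta_j^{-2}-1)(a^Ty)^2 .
\]
Integrating over the radius of $y$ gives
\begin{equation}\label{eq:gain}
\int_{\mathbb S}K=-4\int_{\mathbb S}\frac{Q(y)}{\Omega(y)}\,dy,\qquad
Q(y)=\Big\langle\int h(a^Ty)(a^Ty)^3a\,d\omega,\ \int(a^Ty)^3a\,d\omega\Big\rangle,
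\end{equation}
where
\[
h(t)=\sum_{j\ge1}\frac{2^{-j}\beta_j^2}{(\beta_j^2+(1-\beta_j^2)t^2)^3}.
\]

\medskip\noindent\emph{Step 3: making the gain positive.}
The term $j=1$ shows that $h(0)\ge8$. Since $b/(1+b)^3\le4/27$ for $b\ge0$, we have $h(1/\sqrt2)\le32/27$. Let $y_0=(1,0)^T$. Give $\omega$ the mass $\epsilon^{-3}$ at $(\epsilon,\sqrt{1-\epsilon^2})^T$ and the mass $8$ at $(1,-1)^T/\sqrt2$. As $\epsilon\to0$,
\[
Q(y_0)\to\big\langle h(0)(0,1)+h(1/\sqrt2)(2,-2),\ (2,-1)\big\rangle=6h(1/\sqrt2)-h(0)\le-\tfrac89 .
\]
Fix $\epsilon$ with $Q(y_0)<0$. Add to $\omega$ a positive multiple of arc length, small enough to preserve this inequality.

Now take $\Omega(y)=\theta^2y_1^2+y_2^2$, where $y_1,y_2$ are the coordinates of $y$. As $\theta\to0$, the measure $dy/\Omega(y)$ on $\mathbb S$, normalized to mass one, concentrates at $\pm y_0$. The function $Q$ is continuous, even and independent of $\Omega$. By \eqref{eq:gain}, we can fix $\theta>0$ with $\int_{\mathbb S}K>0$.

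\medskip\noindent\emph{Step 4: the function $V$.}
Consider the Markov operator
\[
\mathcal Pf(u)=\frac1{\Omega_\omega(u)}\int(a^Tu)^2f(u-2aa^Tu)\,d\omega(a)
\]
on the continuous functions on $\mathbb S$. The reflection $u\mapsto u'=u-2aa^Tu$ preserves both arc length and $(a^Tu)^2$. Thus $\Omega_\omega(u)\,du$ is invariant. Also $(a^Tu)^2=\|u-u'\|^2/4$, and $u'$ is uniformly distributed when $a$ is. So $\mathcal P(u,du')$ dominates a fixed positive multiple of $\|u-u'\|^2du'$, and $\mathcal P^2(u,du')$ dominates a fixed positive multiple of $du'$. Hence $\mathcal P^2$ strictly contracts the oscillation of a function, and $\mathcal P^jf$ converges uniformly and geometrically to the invariant mean of $f$.

Let $\bar c=\int_{\mathbb S}K/\int_{\mathbb S}\Omega_\omega>0$. The series $\Phi=\sum_{j\ge0}\mathcal P^j(K/\Omega_\omega-\bar c)$ defines a continuous function with $\Omega_\omega(\mathcal P\Phi-\Phi)+K=\bar c\,\Omega_\omega$. Extend $\Phi$ to an element of $\mathcal H$ depending only on $u$. Then
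\[
\mathcal L(\Psi+\Phi)(u,0)=\bar c\,\Omega_\omega(u)/\Omega(u)>0\qquad(u\in\mathbb S).
\]
Fix $\eta>0$ so small that $f_1=\Psi+\Phi-\eta\|v\|^2$ still satisfies $\mathcal Lf_1(u,0)>0$ on $\mathbb S$. For $V=f_0+\tau f_1$ we have the exact identity
\[
V(Sz)+\tau\mathcal LV(z)-V(z)=\tfrac34\tau\eta\|v\|^2+\tau^2\mathcal Lf_1(z).
\]
On the unit sphere of $\R^4$, the function $\mathcal Lf_1$ is bounded, and it is positive near $\{v=0\}$. For small $\tau$, the right-hand side is therefore positive on the whole sphere, and $V(u,0)>0$ for $u\ne0$. Fix such a $\tau$.

By joint continuity and compactness, these strict inequalities survive three small changes. Replace $\omega$ by a weakly close measure of finite support, keeping $\Omega/\tau-\Omega_\omega$ positive definite. Replace $V$ on the sphere by a uniformly close Lipschitz function. Finally, let $\gamma$ vary in a small interval $[\gamma_1,1/2]$. This proves \eqref{eq:drift}.

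\medskip\noindent\emph{Step 5: the matrix.}
Write $\Omega(y)/\tau-\Omega_\omega(y)=(b_1^Ty)^2+(b_2^Ty)^2$. Let $M$ be a large integer, and let $\mathbf e_1,\dots,\mathbf e_M$ be the coordinate vectors of $\R^M$. The matrix $A$ has $2+M$ columns. It has one row $\sqrt{\omega(\{a\})}\,(a^T,0)$ for each atom $a$ of $\omega$, and the $4M$ additional rows
\[
\frac1{\sqrt{2M}}\big(b_r^T,\ \pm\sqrt M\,\mathbf e_j^T\big),\qquad r=1,2,\quad j=1,\dots,M .
\]
For $y\in\R^2$ and $\sigma\in\R^M$,
\begin{equation}\label{eq:total}
\big\|A\,(y,\sigma/\sqrt M)\big\|^2=\Omega(y)/\tau+2\|\sigma\|^2/M .
\end{equation}
Since $\Omega$ is diagonal, the columns of $A$ are nonzero and orthogonal.

Run Algorithm~\ref{alg} with $\gamma\in[\gamma_1,1/2]$, and let primes denote values after one step. Let $z$ be the state of the first two coordinates. Write the remaining coordinates of $x_k$ and $v_k$ as $\xi/\sqrt M$ and $\dot\xi/\sqrt M$. Put
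\[
\sigma=\xi+\gamma\dot\xi,\qquad m_j=\max\Big\{|\xi_j|,\ \Big|\xi_j+\frac{\gamma}{1-\gamma}\dot\xi_j\Big|\Big\},\qquad \Lambda^2=\frac1M\sum_jm_j^2 .
\]
The number $\sigma_j$ is a convex combination of the two numbers whose moduli define $m_j$. Hence $|\sigma_j|\le m_j$. Below, $C$ and $C_1$ denote constants independent of $M$.

If coordinate $j$ receives no correction, then $\xi_j'=\sigma_j$ and the second of those numbers is unchanged, so $m_j'\le m_j$. If it received the scaled correction $\sigma_j$, we would have $\xi_j'=0$ and $\dot\xi_j'=-\xi_j$, so again $m_j'\le m_j$, because $\gamma\le1/2$. An additional row with indices $r,j$ gives it the scaled correction
\[
\frac{M}{M+\|b_r\|^2}\,(\sigma_j\pm b_r^Ty).
\]
This is a convex combination of the two cases, plus a term of size at most $C\|z\|$. No other coordinate of $\xi$ is corrected, so every step satisfies
\begin{equation}\label{eq:junk}
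\Lambda'\le\Lambda+C\|z\|/\sqrt M .
\end{equation}
The same row corrects the first two coordinates by at most $C(\|y\|+|\sigma_j|)/M\le C(\|z\|+\Lambda)/\sqrt M$.

By \eqref{eq:total}, the probability of each row of the first kind is its probability in the planar process multiplied by $\chi=\Omega(y)/(\Omega(y)+2\tau\|\sigma\|^2/M)$; we put $\chi=1$ if $y=0$. We have $(1-\chi)\|y\|\le C\Lambda$. The Lipschitz property of $V$ gives $|\mathcal LV(z)|\le C\|y\|\|z\|$. From \eqref{eq:drift} we obtain, for large $M$,
\begin{equation}\label{eq:real}
E_kV(z')\ge V(z)+2c\|z\|^2-C\Lambda\|z\|-\frac{C(\|z\|+\Lambda)^2}{\sqrt M}\ge V(z)+c\|z\|^2-C_1\Lambda^2 .
\end{equation}
Choose $\lambda\in(0,1)$ with $4\lambda V(z)\le c\|z\|^2$ for all $z$. By \eqref{eq:junk}, $\Lambda'^2\le(1+\lambda)\Lambda^2+C\|z\|^2/(\lambda M)$. Put $\widetilde V=V(z)-C_1\Lambda^2/\lambda$. Then \eqref{eq:real} gives
\[
E_k\widetilde V'\ge(1+2\lambda)\widetilde V+\Big(\frac c2-\frac{CC_1}{\lambda^2M}\Big)\|z\|^2\ge(1+2\lambda)\widetilde V
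\]
once $M$ is large enough. Initially $\Lambda=0$, $v=0$ and $u\ne0$, so $\widetilde V>0$. Thus the mean of $\widetilde V$ grows exponentially. At step $k$ we have $\widetilde V\le C(\|x_k\|^2+\|x_{k-1}\|^2)$, and so the method diverges.
\end{proof}

\section{Conclusion}\label{sec4}

The momentum of the MDREK method need not shrink with the conditioning of $A$. The method keeps a convergence factor $1-c\rho$ for all $\gamma\le7/20$. For incoherent rows the proved range approaches $1/2$, which is the exact asymptotic threshold for tall Gaussian matrices.

Let $\gamma_*$ be the supremum of the numbers $\bar\gamma$ such that the method converges in mean square for all data and all $\gamma\in[0,\bar\gamma]$. Theorems~\ref{thm2} and~\ref{thm4} give
\[
\frac13<\frac7{20}\le\gamma_*<\frac12 .
\]
The exact value of $\gamma_*$ remains open. Our bounds do not show that momentum is faster than $\gamma=0$, and they do not cover the values above $1/2$ that were used on some small matrices in~\cite{Bao}.

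\end{document}
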